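# Single-source robust network optimization under polyhedral demand uncertainty has a constant-factor approximation on undirected planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum cost dimensioning of a network in which one source must be able to serve every demand vector of a given polytope, by a flow that may depend on the demand. To our knowledge, the best ratio published for undirected networks is $O(\log n)$, even in the planar case. For every fixed $\varepsilon>0$ and every polytope, we obtain in polynomial time the ratio $6+\varepsilon$ on undirected planar networks, and $56+\varepsilon$ when deleting the source leaves a planar graph. A constant ratio also holds for undirected networks of bounded genus with a bounded number of apex nodes. When some capacity already exists, the guarantees become bicriteria. Unless P = NP, undirected planar networks admit no ratio below $11/10$, and directed planar networks admit no constant ratio. For knapsack-constrained uncertainty, however, we solve the single-source problem exactly on every planar network, directed or not, by a linear program of polynomial size.

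*Keywords:* Robust optimization; Network design; Polyhedral uncertainty; Planar graphs; Approximation algorithms

## 1. Introduction

Water, power and access networks are built before their load is known, and they are often planar or nearly so. A basic model asks for the cheapest capacities that allow a source to serve every demand vector in an uncertainty set.

Let $G=(V,E)$ be a connected network with $n$ nodes and a source $s$, and let $T=V\setminus\{s\}$. Let $\mathcal D\subset\mathbb R_+^T$ be a nonempty polytope given by linear inequalities. A capacity vector $y$ is *robust feasible* if every $d\in\mathcal D$ can be routed from $s$ within $y$. By Gale's theorem [9], this means that

$$y(\omega(S))\ \ge\ \rho(S):=\max_{d\in\mathcal D}d(S)\qquad\text{for all }S\subseteq T. \tag{1}$$

Here $\omega(S)$ is the set of edges with exactly one end in $S$ or, in a directed network, the set of arcs entering $S$. The function $\rho$ is monotone, subadditive and computable in polynomial time.

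Given existing capacities $c\ge0$ and unit costs $\gamma\ge 0$, the *expansion problem* is to minimize $\gamma x$ over all $x\ge0$ such that $c+x$ is robust feasible. As in [17], we denote it R-SSCEP-PU, and we write OPT for its value. The *design problem* is the case $c=0$. The *congestion* of $c$ is the least $\kappa$ such that $\kappa c$ is robust feasible. Capacities and flows are continuous throughout.

Minoux [17] proved that the expansion problem is strongly NP-hard, even for knapsack-constrained uncertainty sets. Related hardness results are due to Chekuri et al. [7] and to Atamtürk and Zhang [4]. Minoux also solved a planar case with knapsack-constrained uncertainty, under three further assumptions: the graph stays planar when a super-sink is added, all demand deviations are equal, and the budget is an integer. He asked for more polynomial cases and for strong formulations.

For arbitrary polytopes on undirected networks, the ratio $O(\log n)$ is known for design (an observation of Gupta, see [6,10]) and for congestion (Räcke [20]). Both algorithms use a routing fixed in advance. Such routings can lose a factor $\Omega(\log n)$ with a single source, in cost on general graphs [10] and in congestion even on grids [13].

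Chekuri [6] asked whether a constant ratio is possible. Al-Najjar, Ben-Ameur and Leguay [2] showed that it is not, unless P = NP. Their instances are series-parallel, so planarity alone does not help, but they have many sources. The directed case is studied in [3].

We show that a single source and undirected planarity together give a constant ratio for every polytope. The reason is a covering theorem for cuts. From the capacities alone, one can list polynomially many node sets such that every $S\subseteq T$ is covered by listed sets whose total cut capacity is at most $6+\varepsilon$ times that of $S$.

This list is a congestion approximator in the sense of Sherman [23], of constant quality, for single-source demands. It plays the role that balls play in Gustin's boxing inequality [12]. Known algorithms for planar quotient cuts [1,19] treat one given weight vector, whereas the list serves all demand vectors at once.

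Section 2 proves the covering theorem, and Section 3 extends it beyond planar graphs. Section 4 derives the approximation algorithms and the hardness results. Section 5 removes all three assumptions from Minoux's polynomial case. Networks are undirected unless stated otherwise.

## 2. Approximate feasibility testing on planar networks

Fix capacities $c$ and write $\operatorname{cap}(S)=c(\omega(S))$. For disjoint node sets $A$ and $B$, let $c(A,B)$ be the total capacity of the edges between them. A family $\mathcal F$ of subsets of $T$ is *$\alpha$-covering* if every $S\subseteq T$ is contained in a union $F_1\cup\dots\cup F_r$ of members with

$$\operatorname{cap}(F_1)+\dots+\operatorname{cap}(F_r)\le\alpha\operatorname{cap}(S).$$

**Proposition 1.** *For every fixed $\varepsilon>0$, a $(6+\varepsilon)$-covering family of an undirected planar network can be computed in polynomial time. The exponent is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$.*

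The construction starts with one unit of fictitious demand at a node. It repeatedly removes a set whose capacity is proportional to the current demand, and moves that demand, doubled, to the remaining nodes. Planarity keeps the demand on one face, so the part relevant to $S$ splits into intervals that are cheap to guess. The doubling ensures that the boundary of $S$ pays for all the removed sets.

We use the following *filling* operation several times. Let $S$ be a node set avoiding $s$ in a connected graph. Let $Q$ be the component of $s$ after deleting $S$, and let $S_1,\dots,S_r$ be the components after deleting $Q$. These sets cover $S$. Each $S_i$ is a *bond*, meaning that it and its complement both induce connected subgraphs. Every edge with exactly one end in $S_i$ joins $S_i\cap S$ to $Q$. Hence the cuts of the $S_i$ are disjoint subsets of the cut of $S$.

Until the last step of the proof, capacities are positive integers of total $C$, and parallel edges are merged. Fix $\eta\le1/4$ with $1/\eta$ a positive integer.

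### 2.1. States

A *state* is a pair $(H,\mu)$. Here $H$ is a connected graph with positive integer capacities on a node set $U\cup\{s\}$ with $U\subseteq T$, and $\mu\in\mathbb Z_+^U$ is nonzero. Writing $\operatorname{cap}_H$ for cut capacities in $H$, we require:

- **(S1)** $\operatorname{cap}(A)\le\operatorname{cap}_H(A)+\mu(A)$ for all $A\subseteq U$.
- **(S2)** The demand $\mu$ can be routed from $s$ in $H$.
- **(S3)** The graph $H^+$, obtained by joining a new node $w$ to $s$ and to every node in the support of $\mu$, is planar.

The first lemma is in the spirit of flow-based trimming [22] and of fair cuts [15].

**Lemma 1.** *Given a state $(H,\mu)$, one can compute in polynomial time a set $Y\subseteq U$ and a vector $\mu'\in\mathbb Z_+^{U\setminus Y}$ with the following properties, where $H'=H-Y$.*

*(a) $H'$ is connected, and $(H',\mu')$ satisfies (S1)–(S3).*

*(b) $\operatorname{cap}(Y)\le3\mu(U)$ and $\mu'(U\setminus Y)\le2\mu(U)$.*

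*(c) For $u\in U\setminus Y$, we have $\mu'(u)>0$ if and only if $\mu(u)>0$ or $u$ has a neighbour in $Y$.*

*(d) For every $P\subseteq U$,*

$$\operatorname{cap}_{H'}(P\setminus Y)-\tfrac12\mu'(P\setminus Y)\ \le\ \operatorname{cap}_H(P)-\mu(P).$$

**Proof.** In this proof $c_e$ denotes capacities in $H$, and flows are antisymmetric: $f(u,v)=-f(v,u)$. Among the flows routing $\mu$ in $H$, choose $f$ to minimize $\sum_e(|f_e|-c_e/2)^+$. This is a minimum cost flow problem in which each edge is replaced by two edges of capacity $c_e/2$, with costs 0 and 1. We may therefore take $f$ half-integral and without a directed cycle of positive flow.

Call an oriented edge $(u,v)$ *open* if $f(u,v)<c_{uv}/2$. Let $Y$ be the set of nodes that cannot be reached from $s$ along open edges. Then $H'$ is connected, and

$$f(u,v)\ge c_{uv}/2\qquad\text{for every edge with }u\notin Y,\ v\in Y. \tag{2}$$

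We claim that $|f_e|\le c_e/2$ on $H'$. Suppose that $f(u,v)>c_{uv}/2$ with $v\notin Y$. Tracing the flow backwards gives a path of positive flow from $s$ to $v$ that ends with $(u,v)$. Removing a small amount of flow from this path strictly decreases the objective. Now send the same amount along an open path from $s$ to $v$. If the amount is small enough, this respects the capacities and does not increase the objective. This contradicts the choice of $f$.

For $u\in U\setminus Y$ define

$$\mu'(u)=2\mu(u)+2\sum_{v\in Y}f(u,v).$$

This is an integer, and (c) follows from (2). The restriction of $2f$ to $H'$ routes $\mu'$, which proves (S2). For $A\subseteq U\setminus Y$, inequality (2) gives

$$\operatorname{cap}_H(A)+\mu(A)\le\operatorname{cap}_{H'}(A)+\mu'(A),$$

which proves (S1).

Every component of $H[Y]$ has an edge to $H'$, so it has positive net inflow by (2). It therefore meets the support of $\mu$. Thus $Y\cup\{w\}$ is connected in $H^+$. Contracting it gives $(H')^+$ by (c), which proves (S3).

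The total flow entering $Y$ is $\mu(Y)$. By (2), this gives $\operatorname{cap}_H(Y)\le2\mu(Y)$ and $\mu'(U\setminus Y)\le2\mu(U)$. Together with (S1), this proves (b).

Finally, orient the edges of the cut of $P$ towards $P$. The right side of (d) is the sum over these edges of the nonnegative terms $c_e-f_e$. The left side is the same sum restricted to the edges with no end in $Y$. □

**Lemma 2.** *Let $u_1,\dots,u_k$ have positive integer weights of total $W$. In time polynomial in $W$ and $1/\eta$, one can compute a collection $\mathcal I$ of nonempty intervals of this sequence such that:*

*(a) every nonempty interval of weight $a$ lies in a member of weight at most $(1+\eta)a$;*

*(b) the squares of the weights of the members sum to at most $250\,\eta^{-3}W^2$.*

**Proof.** Represent the $u_i$ by consecutive segments of $[0,W]$ whose lengths are their weights. Put $N=5/\eta$. Consider every step $h=2^{-j}W>\eta/4$ with $j\ge0$, and all integers $0\le p<q\le2^j$ with $q-p\le N$. For each choice, put in $\mathcal I$ the set of $u_i$ whose segments lie in $[ph,qh]$, if it is nonempty.

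Given an interval of weight $a$, choose $h$ with $\eta a/4<h\le\eta a/2$ and round its ends outwards to multiples of $h$. The resulting length is at most $a+2h\le(1+\eta)a\le Nh$. This proves (a). The sum in (b) is at most $\sum_{j\ge0}2^jN\,(N2^{-j}W)^2=2N^3W^2$. □

### 2.2. The family

We arrange states in a forest, whose roots have depth 0.

*Roots.* Fix a spanning tree of $G$ rooted at $s$. For each $v\in T$, contract into $s$ the tree path from $s$ to the parent of $v$, and place one unit of demand at $v$. The result is a state, because $sv$ is now an edge.

*Children.* Apply Lemma 1 to a state $(H,\mu)$. If $\mu'=0$, the state has no children. Otherwise, embed $(H')^+$ in the plane and let $s,u_1,\dots,u_k$ be the neighbours of $w$ in cyclic order. Apply Lemma 2 to $u_1,\dots,u_k$ with weights $\mu'$. Each $I\in\mathcal I$ gives a child $(H_I,\mu_I)$ as follows:

- $\mu_I$ equals $\mu'$ on $I$ and is zero elsewhere;
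- $H_I$ is $H'$ with an extra edge $su_i$ of capacity $\mu'(u_i)$ for each $u_i\notin I$.

Conditions (S1) and (S2) are inherited from $(H',\mu')$. For (S3), note that $ws$ and the edges $wu_i$ with $u_i\notin I$ are consecutive around $w$. The ends at $w$ of the latter edges can therefore be slid along $ws$ to $s$ without creating a crossing.

Let $\mathcal F$ consist of the singletons of $T$ and the sets $Y$ of all states of depth at most $\log_{1+\eta}(2C)$.

To count these states, give $(H,\mu)$ the weight $\mu(U)^2\ge1$. By Lemmas 1(b) and 2(b), the children of a state together weigh at most $(10/\eta)^3$ times as much as the state. There are thus at most $n(10/\eta)^{3t}$ states of depth $t$, each of total demand at most $2^t$. Hence $\mathcal F$ is computed in time $\operatorname{poly}(n)\,(2C)^{O(\eta^{-1}\log\eta^{-1})}$.

### 2.3. Analysis

A *pocket* is a state $(H,\mu)$ of the forest together with a set $P\subseteq U$ such that $H[P]$ is connected and $\mu(U)\le(1+\eta)\mu(P)$. Its *length* is $\lambda=\operatorname{cap}_H(P)$ and its *mass* is $m=\mu(P)>0$. By (S1), (S2) and Lemma 1(b),

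$$\operatorname{cap}(P)\le\lambda+m,\qquad m\le\lambda,\qquad\operatorname{cap}(Y)\le3(1+\eta)m. \tag{3}$$

**Lemma 3.** *For every pocket, there are pockets $P_1,\dots,P_r$ $(r\ge0)$ in children of its state such that $P\subseteq Y\cup P_1\cup\dots\cup P_r$, and their lengths and masses satisfy*

$$\sum_{i=1}^r\left(\lambda_i-\tfrac12m_i\right)\le\lambda-m.$$

**Proof.** Let $P_1,\dots,P_r$ be the bonds obtained by filling $P\setminus Y$ in $H'$. Then

$$\sum_i\operatorname{cap}_{H'}(P_i)\le\operatorname{cap}_{H'}(P\setminus Y),\qquad\sum_i\mu'(P_i)\ge\mu'(P\setminus Y). \tag{4}$$

Each $P_i$ meets $P\setminus Y$, so it contains a whole component of $H[P\setminus Y]$. Since $H[P]$ is connected, this component either equals $P$ or has a neighbour in $Y$. In both cases $\mu'(P_i)>0$ by Lemma 1(c).

The nonempty set $J_i=P_i\cap\{u_1,\dots,u_k\}$ is an interval. Indeed, suppose that $a<b<b'$, with $u_a,u_{b'}\in P_i$ and $u_b\notin P_i$. A path from $u_a$ to $u_{b'}$ in $P_i$ forms a cycle with $w$. The edges $ws$ and $wu_b$ leave this cycle on opposite sides, so the cycle separates $s$ from $u_b$. This is impossible because $H'-P_i$ is connected.

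Choose $I\in\mathcal I$ containing $J_i$ with $\mu'(I)\le(1+\eta)\mu'(J_i)$. Then $P_i$ is a pocket of $(H_I,\mu_I)$, of mass $\mu'(P_i)$. No added edge touches $P_i$, so its length is $\operatorname{cap}_{H'}(P_i)$. The lemma now follows from (4) and Lemma 1(d). □

**Proof of Proposition 1.** Let $\operatorname{cov}(S)$ be the least total capacity of a cover of $S$ by members of $\mathcal F$. Let $\alpha^*$ be the maximum of $\operatorname{cov}(S)/\operatorname{cap}(S)$ over nonempty $S\subseteq T$. It is finite because $\mathcal F$ contains the singletons. It is attained by a connected set $S$, because cov is subadditive and cap is additive over components.

Let $v$ be a node of $S$ of least depth in the spanning tree. The path contracted in the root state of $v$ avoids $S$. So $S$ is a pocket of this state, of length $\operatorname{cap}(S)$ and mass 1. Call it generation 0, and obtain generation $t+1$ by applying Lemma 3 to every pocket of generation $t$.

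Let $\Lambda_t$ and $M_t$ be the total length and total mass of generation $t$, and put $\Sigma_t=M_0+\dots+M_{t-1}$. Lemma 3 shows that $\Lambda_t-\frac12M_t$ decreases by at least $\frac12M_t$ from generation $t$ to generation $t+1$. Therefore

$$0\ \le\ \Lambda_t-\tfrac12M_t\ \le\ \operatorname{cap}(S)-\tfrac12\Sigma_t, \tag{5}$$

where the first inequality comes from (3). In particular, $\Sigma_t\le2C$.

Let $\tau\ge1$ be the first index with $M_\tau\le\eta\Sigma_\tau$. We have $\Sigma_1=1$, and $\Sigma_{t+1}>(1+\eta)\Sigma_t$ for $1\le t<\tau$. Thus $\tau$ exists and $\tau-1\le\log_{1+\eta}(2C)$.

The sets $Y$ of generations $0,\dots,\tau-1$ therefore belong to $\mathcal F$. By (3), their total capacity is at most $3(1+\eta)\Sigma_\tau$. The rest of $S$ is covered by the pockets of generation $\tau$. By (3) and (5), their total capacity in $G$ is at most

$$\Lambda_\tau+M_\tau\ \le\ \operatorname{cap}(S)-\tfrac12\Sigma_\tau+\tfrac32M_\tau\ \le\ \operatorname{cap}(S)-\tfrac12(1-3\eta)\Sigma_\tau .$$

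Each of these pockets can itself be covered within the factor $\alpha^*$. Hence

$$\alpha^*\operatorname{cap}(S)=\operatorname{cov}(S)\le3(1+\eta)\Sigma_\tau+\alpha^*\left(\operatorname{cap}(S)-\tfrac12(1-3\eta)\Sigma_\tau\right).$$

Since $\Sigma_\tau>0$, we obtain $\alpha^*\le6(1+\eta)/(1-3\eta)$.

It remains to allow arbitrary nonnegative rational capacities. Sets of capacity zero are covered by the components, other than that of $s$, of the subgraph of edges of positive capacity. Include these components in the family.

Next, for each positive capacity value $\kappa$, put $\zeta=\eta\kappa/|E|$. Contract the edges of capacity greater than $\kappa$, and give every other edge the capacity $\lfloor c_e/\zeta\rfloor+1$. Then $C=O(|E|^2/\eta)$. Include the family of this network, with the contractions undone.

Suppose that the largest capacity in $\omega(S)$ is $\kappa$. Then $S$ survives the contraction, and $\zeta$ times its new capacity is at most $(1+\eta)\operatorname{cap}(S)$. For every set of the contracted network, $\zeta$ times its new capacity is at least its true capacity. The union of the families is therefore $6(1+\eta)^2/(1-3\eta)$-covering. Take $\eta$ proportional to $\varepsilon$. □

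**Corollary 1.** *Fix $\varepsilon>0$. Given an undirected planar single-source network, capacities $y$ and a polytope $\mathcal D$, one can in polynomial time either find a violated inequality (1) or certify that $(6+\varepsilon)y$ is robust feasible.*

**Proof.** Compute an $\alpha$-covering family for $y$, with $\alpha=6+\varepsilon$, and test (1) on its members. If they all pass, then for every $S$ and a suitable cover $F_1,\dots,F_r$,

$$\rho(S)\le\sum_i\rho(F_i)\le\sum_iy(\omega(F_i))\le\alpha\,y(\omega(S)).\qquad\square$$

## 3. Several supply nodes, surfaces and apex nodes

A network with several supply nodes of limited capacity is modelled by joining them to a common source, which may destroy planarity. We show that this costs only a constant factor.

Say that a class of networks *has ratio $\alpha$* if an $\alpha$-covering family can be computed in polynomial time for all nonnegative rational capacities. For a class of graphs, this is required for every choice of source. Disconnected graphs cause no difficulty, since a component avoiding $s$ is a set of capacity zero.

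**Lemma 4.** *If a minor-closed class $\mathcal G$ has ratio $\alpha\ge1$, then the networks with $G-s\in\mathcal G$ have ratio $9\alpha+2$.*

**Proof.** The components of $G-s$ can be treated separately, so assume that it is connected. We remove pieces $A_1,A_2,\dots$ from $T$ one at a time, keeping the remaining set $W$ connected. For $B\subseteq W$ put

$$\operatorname{in}(B)=c(B,W\setminus B),\qquad\operatorname{out}(B)=c(B,V\setminus W),$$

so that $\operatorname{cap}(B)=\operatorname{in}(B)+\operatorname{out}(B)$.

For $A\subseteq W$, let $N$ be the set of nodes of $A$ adjacent to $W\setminus A$, or let $N=A$ if $A=W$. The next piece is a nonempty set $A$ such that $W\setminus A$ is connected or empty, and

$$\operatorname{out}(A)\ge2\operatorname{in}(A),\qquad\operatorname{out}(B)\le2\operatorname{in}(B)\quad\text{for all }o\in N,\ B\subseteq A\setminus\{o\}. \tag{6}$$

To find it, start with $A=W$. For each $o\in N$, the second condition can be tested by a minimum cut computation. If $B$ violates it, replace $A$ by the complement in $W$ of the component of $G[W\setminus B]$ containing $o$. The new set contains $B$ and lies in $A\setminus\{o\}$. Its in-value is at most that of $B$, so it satisfies the first condition. The search ends within $n$ rounds.

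For each piece $A$ and each $o\in N$, contract $(W\setminus A)\cup\{o\}$ in $G[W]$ to a new source. The resulting graph lies in $\mathcal G$, and its cut function is $\operatorname{in}(\cdot)$. Let $\mathcal F$ consist of $\alpha$-covering families of all these networks, together with the pieces themselves.

We claim that every $B\subseteq A$ satisfies

$$\operatorname{cov}(B)\le3\alpha\operatorname{in}(B)+\operatorname{out}(B), \tag{7}$$

$$2c(B,W\setminus A)\le\operatorname{out}(B)+2c(B,A\setminus B). \tag{8}$$

If some $o\in N$ lies outside $B$, use the family of $o$. Its members $F$ satisfy $\operatorname{cap}(F)\le3\operatorname{in}(F)$ by (6), and (7) follows. If $N\subseteq B$, cover $B$ by $A$. In that case $\operatorname{in}(A)\le\operatorname{in}(B)$, and (6) gives $\operatorname{out}(A\setminus B)\le2\operatorname{in}(A\setminus B)\le2\operatorname{in}(B)$. So (7) holds again.

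Inequality (8) is trivial if $B\cap N=\emptyset$. Otherwise, subtract the second inequality of (6), applied to $A\setminus B$, from the first.

Now let $S\subseteq T$ and $S_i=S\cap A_i$. Let $W_i$ be the remaining set when $A_i$ is chosen, and evaluate $\operatorname{in}(S_i)$ and $\operatorname{out}(S_i)$ with respect to $W_i$. Put

$$a=\sum_ic(S_i,A_i\setminus S_i),\qquad p=\sum_ic(S_i,W_i\setminus A_i),\qquad q=\sum_i\operatorname{out}(S_i).$$

An edge counted in $q$ either has both ends in $S$, and is then counted in $p$, or lies in $\omega(S)$ and is not counted in $a$. Thus $q\le p+\operatorname{cap}(S)-a$. Summing (8) gives $2p\le q+2a$. It follows that $p\le\operatorname{cap}(S)+a$ and $q\le2\operatorname{cap}(S)$. Since $a\le\operatorname{cap}(S)$, summing (7) yields

$$\operatorname{cov}(S)\le3\alpha(a+p)+q\le(9\alpha+2)\operatorname{cap}(S).\qquad\square$$

**Lemma 5.** *For fixed $g$, the graphs of Euler genus at most $g$ have ratio $\alpha_g$, where $\alpha_0=7$ and $\alpha_g=3(9\alpha_{g-1}+2)$.*

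**Proof.** We use induction, starting from Proposition 1. Let $G$ be connected and of Euler genus $g\ge1$. Compute a cellular embedding of Euler genus $g$ [18] and its dual $G^*$, and regard capacities as dual lengths. By filling, it suffices to cover bonds $S$.

Every cut of $G$ is an element of the binary cycle space of $G^*$. This space has dimension $n-1+g$, so it also contains cycles that are not cuts. Following Thomassen [24], take a shortest path tree from each node $\phi$ of $G^*$. Among the fundamental cycles of all these trees that are not cuts of $G$, let $\Gamma$ be a shortest one. Let $\sigma$ be its length. We output the union of the families from the following two cases.

*Bonds with $\operatorname{cap}(S)\ge\sigma$.* The closed curve $\Gamma$ does not separate the surface. Deleting the edges it crosses therefore leaves a graph of Euler genus at most $g-1$. Replace each such edge $uv$ by edges $su$ and $sv$ of the same capacity. No cut decreases, and the cut of $S$ grows to at most $\operatorname{cap}(S)+2\sigma\le3\operatorname{cap}(S)$. Lemma 4 applies to the new network and covers $S$ within the factor $3(9\alpha_{g-1}+2)$.

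*Bonds with $\operatorname{cap}(S)<\sigma$.* Let $E_\phi$ be the set of dual edges $uv$ with

$$\operatorname{dist}(\phi,u)+c_{uv}+\operatorname{dist}(v,\phi)<\sigma .$$

This set contains the tree paths from $\phi$ to the ends of its edges. Its cycle space is thus generated by fundamental cycles shorter than $\sigma$, all of which are cuts of $G$. So this cycle space equals the cut space of the graph $G_\phi$ obtained from $G$ by contracting all edges outside $E_\phi$. By Whitney's theorem [25], a graph whose cut space is the cycle space of another graph is planar. Apply Proposition 1 to every $G_\phi$.

The set $\omega(S)$ contains a dual cycle. This cycle is shorter than $\sigma$, so it lies in $E_\phi$ for any node $\phi$ on it, and it is a cut. Since $S$ is a bond, the cycle is all of $\omega(S)$. Hence $S$ survives in $G_\phi$ and is covered within the factor 7. □

**Proposition 2.** *For fixed $\varepsilon>0$, $g$ and $k$, the following classes of undirected networks have the stated ratio $\alpha$:*

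*(i) $G$ is planar, with $\alpha=6+\varepsilon$;*

*(ii) $G-s$ is planar, with $\alpha=56+\varepsilon$;*

*(iii) $G-s-Z$ has Euler genus at most $g$ for some $Z\subseteq T$ with $|Z|\le k$, with $\alpha=18\alpha_g+5=2^{O(g+1)}$.*

**Proof.** Parts (i) and (ii) follow from Proposition 1 and Lemma 4.

For (iii), find $Z$ by enumeration. For each $Z'\subseteq Z$, compute a set $B\subseteq T$ of minimum capacity subject to $B\cap Z=Z'$. Merge $B\cup Z$ into $s$, apply Lemmas 4 and 5 to the resulting network, and add $B$ to the family. If $S\cap Z=Z'$, then $\operatorname{cap}(B)\le\operatorname{cap}(S)$ and $\operatorname{cap}(S\setminus B)\le2\operatorname{cap}(S)$. So $S$ is covered within the factor $1+2(9\alpha_g+2)$. □

## 4. Approximability of robust min-cost capacity expansion

We can now state the main result.

**Proposition 3.** *Consider a class of undirected single-source networks in Proposition 2, with its ratio $\alpha$, and let the polytope $\mathcal D$ be arbitrary. In polynomial time one can:*

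*(a) approximate the congestion within the factor $\alpha$;*

*(b) find $x\ge0$ such that $\gamma x\le\mathrm{OPT}$ and $\alpha(c+x)$ is robust feasible;*

*(c) approximate the design problem within the factor $\alpha$.*

**Proof.** By the argument of Corollary 1, the congestion lies between the largest value of $\rho(F)/\operatorname{cap}(F)$ over an $\alpha$-covering family and $\alpha$ times that value. Here $0/0$ is read as 0. This proves (a).

For (b), fix $\eta>0$ and a budget $B$. Run the ellipsoid feasibility algorithm [11] on the rational polyhedron

$$\{x\ge0:\ \gamma x\le B,\ c+x\text{ satisfies (1)}\}.$$

At a query point $x$, check the explicit constraints, and then check (1) on an $\alpha$-covering family for the capacities $c+x$. Return a violated inequality if one is found. Otherwise *accept* $x$ and stop. For an accepted point, $\alpha(c+x)$ is robust feasible. Until acceptance, every answer is a valid separating inequality. So if $B\ge\mathrm{OPT}$, some point is accepted in polynomial time.

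The value OPT is either zero or lies in $[2^{-p},2^p]$, with $p$ polynomial in the input size. Try $B=0$, and then $B=2^{-p}(1+\eta)^i$ for $i=0,1,\dots$. The first accepted point has cost at most $(1+\eta)\mathrm{OPT}$. Dividing it by $1+\eta$ gives (b) with $(1+\eta)\alpha$ in place of $\alpha$. The extra factor is absorbed by using a smaller $\varepsilon$ in Proposition 1. In case (iii), this means starting Lemma 5 from a constant below 7.

For (c), take $c=0$ and return $\alpha x$. □

The next result shows that the ratio cannot approach 1, and that undirected edges are essential.

**Proposition 4.** *The following hold for both the congestion and the design problem, with a single source and a polytope given by linear inequalities.*

*(a) On undirected planar networks, approximation within any constant below $11/10$ is NP-hard.*

*(b) On directed acyclic planar networks, approximation within any constant is NP-hard. For every $\varepsilon>0$, there is no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms.*

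**Proof.** By [2, Lemma 4.1], an $\alpha$-approximation for design gives an $\alpha$-approximation for congestion on the same graph and polytope. That argument uses only the polyhedron of robust feasible capacities, so it also applies to directed networks. It is therefore enough to treat congestion.

(a) For every $\xi>0$, it is NP-hard to distinguish graphs on $N$ nodes with an independent set of size at least $(1/4-\xi)N$ from those with no independent set larger than $k=(1/8+\xi)N$. This is the gap behind Håstad's bound for vertex cover [14].

Given such a graph, take nodes $s,t,u_1,\dots,u_N$, edges $su_i$ of capacity 1, and edges $u_it$ of capacity $1/2$. Define $\mathcal D$ by

$$0\le d_i\le1,\qquad d_i+d_j\le1\ \text{ for each edge }ij\text{ of the given graph},\qquad d_t=(N-k)/2 .$$

For $d\in\mathcal D$, the set $\{i:d_i>1/2\}$ is independent. In the second case, at least $N-k$ nodes $u_i$ can therefore each forward $1/2$ to $t$, and the congestion is at most 1.

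In the first case, let $S$ consist of $t$ and the nodes of an independent set of size $a\ge(1/4-\xi)N$. Then $\operatorname{cap}(S)=(N+a)/2$ and $\rho(S)=a+(N-k)/2$. Their ratio is at least $11/10-O(\xi)$.

(b) A Label Cover instance is a bipartite graph on $L\cup R$, with all nodes of $L$ of equal degree, and a map $\pi_{vw}$ from labels of $v$ to labels of $w$ for each edge $vw$. A labelling $a$ satisfies $vw$ if $\pi_{vw}(a(v))=a(w)$. For every constant $r$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $1/r^2$ of the edges can be satisfied [21]. Under quasi-polynomial reductions, one may take $r=2^{\log^{1-\varepsilon}N}$ for any fixed $\varepsilon>0$, where $N$ is the instance size.

Take nodes $s$ and $t$, and a node $u_{va}$ for each $v\in L$ and each label $a$. The arc $(s,t)$ has capacity $|L|/r$, each arc $(s,u_{va})$ has capacity $1/r$, and each arc $(t,u_{va})$ has capacity 1. This network is planar and acyclic. Define $\mathcal D$ by $d\ge0$, $d_t=0$, $\sum_ad_{va}\le1$ for all $v$, and the requirement that

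$$p_{wb}:=\sum_{a:\,\pi_{vw}(a)=b}d_{va}$$

has the same value for all neighbours $v$ of $w$.

The indicator vector of a satisfying labelling lies in $\mathcal D$. Its support together with $t$ has demand $|L|$ and entering capacity $2|L|/r$. The congestion is then at least $r/2$.

Suppose instead that at most a fraction $1/r^2$ can be satisfied, and let $d\in\mathcal D$. Let $L'$ be the set of nodes $v$ with a label $a(v)$ such that $d_{v,a(v)}>1/r$. Since $\sum_bp_{wb}\le1$, we can label each $w$ at random, choosing $b$ with probability at least $p_{wb}$. Every edge at $L'$ is then satisfied with probability at least $1/r$, so $|L'|\le|L|/r$. Consequently $\sum_{v,a}(d_{va}-1/r)^+\le|L|/r$. This excess can be routed through $t$, and the congestion is at most 1. □

The proof of (a) also shows that deciding whether $\mathrm{OPT}=0$ is hard on undirected planar networks. When $c\ne0$, some relaxation of feasibility, as in Proposition 3(b), is therefore unavoidable unless P = NP.

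## 5. A polynomial case: knapsack-constrained uncertainty on all planar networks

The subclass R-SSCEP-KCU of [17] has the uncertainty set

$$\mathcal D=\Big\{d:\ d_j=\bar d_j+\theta_j\delta_j,\ \ 0\le\theta_j\le1\ (j\in T),\ \ \theta(T)\le\bar\theta\Big\},$$

where $\bar d,\delta\ge0$ and $0\le\bar\theta\le|T|$. We allow sinks anywhere, unequal deviations $\delta_j$ and a fractional budget $\bar\theta$. In this section $G$ is directed and planar, without loops, and connectivity ignores directions. An undirected edge can be represented by two opposite arcs that share one capacity.

Dual walks that record an enclosed weight go back to work on planar quotient cuts [19], and are also used for interdiction [26]. Here the worst-case demand is not additive over the enclosed nodes, so we use a different device, due to Biedl et al. [5]: draw the graph with straight lines and build polygons from triangles. The polygons may overlap themselves, and we show that this is harmless for robust feasibility. Writing such a recursion as a linear program follows [16].

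Subdivide each edge of the dual of $G$ twice, to obtain a simple plane graph $K$ whose faces are the nodes of $G$. Draw $K$ with straight segments and coordinates of polynomial size [8], so that the face $s$ is unbounded and no three vertices are collinear. In each face $j\in T$, choose a *site* that lies on no line through two vertices of $K$.

A *dart* is an edge of $K$ with a direction. A dart $(p,q)$ on the dual of the arc $(i,j)$ has length $\ell_y(p,q)=y_{ij}/3$ if the face $j$ is on its left, and length 0 otherwise. The boundary of a bond $S\subseteq T$ is a simple polygon enclosing exactly the sites of $S$. Traversed counterclockwise, it has length $y(\omega(S))$.

Let $\mathcal B$ be the set of $\beta\in[0,\bar\theta]$ such that $\beta$ or $\bar\theta-\beta$ is an integer. For vertices $p,q,r$ of $K$, let $Z_{pqr}\subseteq T$ be the set of sites inside the triangle $pqr$. Let $\rho_\beta$ denote the function $\rho$ for the budget $\beta$; it is computed greedily.

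Introduce a free variable $z(p,q,\beta)$ for all distinct vertices $p,q$ of $K$ and all $\beta\in\mathcal B$. For all darts $(p,q)$ and all $\beta\in\mathcal B$, impose

$$z(p,q,0)\le\ell_y(p,q),\qquad z(q,p,\beta)+\ell_y(p,q)\ge0. \tag{9}$$

For all counterclockwise triangles $pqr$ and all $\beta_1,\beta_2,\beta\in\mathcal B$ with $\beta_1+\beta_2\le\beta$, impose

$$z(p,r,\beta)\le z(p,q,\beta_1)+z(q,r,\beta_2)-\rho_{\beta-\beta_1-\beta_2}(Z_{pqr}). \tag{10}$$

**Proposition 5.** *On a directed planar single-source network with knapsack-constrained uncertainty, $y\ge0$ is robust feasible if and only if (9) and (10) have a solution $z$.*

**Proof.** Suppose that $z$ is a solution. By filling, it suffices to prove (1) for a bond $S$. Let $p_0,\dots,p_N$ be the vertices of its polygon in counterclockwise order.

The maximum defining $\rho(S)$ is attained by a vector $\theta$ with entries 0 or 1, except for at most one entry equal to the fractional part of $\bar\theta$. Thus $\theta(Z)\in\mathcal B$ for every $Z\subseteq S$. Let $d$ be the corresponding demand.

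Triangulate the polygon. For a side or diagonal $p_ap_b$ with $a<b$, let $Z_{ab}$ be the set of sites inside the polygon $p_a,\dots,p_b$. We claim that

$$z(p_a,p_b,\theta(Z_{ab}))\le\sum_{i=a}^{b-1}\ell_y(p_i,p_{i+1})-d(Z_{ab}).$$

For $b=a+1$, this is the first inequality of (9). Otherwise the triangulation contains a counterclockwise triangle $p_ap_hp_b$ with $a<h<b$. Apply (10) and induction, using $\rho_{\theta(Z)}(Z)\ge d(Z)$ for the set $Z$ of sites in this triangle. This proves the claim. Taking $a=0$ and $b=N$, the second inequality of (9) for the dart $(p_N,p_0)$ gives $y(\omega(S))\ge d(S)=\rho(S)$.

Conversely, let $y$ be robust feasible. We first show that if a closed walk $W$ in $K$ has winding numbers $w_j\ge0$ around the sites, then

$$\ell_y(W)\ge\bar d\cdot w+\delta\cdot\theta\qquad\text{whenever }0\le\theta\le w\text{ and }\theta(T)\le\bar\theta. \tag{11}$$

Put $w_s=0$ and $S_l=\{j:w_j\ge l\}$. Each of the three segments dual to an arc $(i,j)$ is traversed with $j$ on the left at least $(w_j-w_i)^+$ times. Hence

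$$\ell_y(W)\ge\sum_{l\ge1}y(\omega(S_l))\ge\sum_{l\ge1}\rho(S_l).$$

Split $\theta$ into the layers $\theta^l_j=\min\{1,(\theta_j-l+1)^+\}$. Each layer $\theta^l$ is supported on $S_l$ and respects the budget, so $\rho(S_l)\ge\bar d(S_l)+\delta\cdot\theta^l$. Summing over $l$ gives (11).

For a walk $W$ from $p$ to $q$ in $K$, let $w$ be the winding numbers of $W$ closed by the straight segment from $q$ to $p$. Call $(W,\theta)$ *admissible* for $(p,q,\beta)$ if $0\le\theta\le w$ and $\theta(T)\le\beta$. Its *value* is $\ell_y(W)-\bar d\cdot w-\delta\cdot\theta$. Define $z(p,q,\beta)$ as the infimum of these values.

Admissible pairs exist, because counterclockwise tours of faces can be inserted into any walk. The values are bounded below: append a fixed admissible pair for $(q,p,0)$ and apply (11). So $z$ is finite.

A single dart has $w=0$, which gives the first inequality of (9). The second follows from (11).

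For (10), concatenate the walks of admissible pairs for $(p,q,\beta_1)$ and $(q,r,\beta_2)$. The new winding vector is the sum of the two old ones and the indicator vector of $Z_{pqr}$. Add the two vectors $\theta$ and a vector supported on $Z_{pqr}$ that attains $\rho_{\beta-\beta_1-\beta_2}(Z_{pqr})$. This gives an admissible pair for $(p,r,\beta)$, and taking infima yields (10). □

The lengths $\ell_y$ are linear in $y$, the graph $K$ has $O(|E|)$ vertices, and $|\mathcal B|\le2n$. Substituting $y=c+x$ gives the following.

**Corollary 2.** *On every planar network, directed or undirected, R-SSCEP-KCU is solved exactly by a linear program with $O(|E|^2n)$ variables and $O(|E|^3n^3)$ constraints, which can be constructed in polynomial time.*

## 6. Conclusion

For single-source robust design on planar networks, the results give the following classification. The hardness statements assume P ≠ NP.

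| Uncertainty set | Undirected planar | Directed planar |
|---|---|---|
| Knapsack-constrained | Polynomial | Polynomial |
| Arbitrary polytope | Ratio $6+\varepsilon$; none below $11/10$ | No constant ratio |

On undirected networks, a constant ratio persists with any number of capacitated supply nodes, bounded genus and a bounded number of apex nodes.

Three questions remain. The best planar ratio lies between $11/10$ and 6. The exponent in Proposition 1 is large, and a small covering family would be needed for practical use. Finally, we do not know whether every proper minor-closed class, or even every class of bounded treewidth, has a constant ratio.

## References

[1] A. Abboud, V. Cohen-Addad, P.N. Klein, New hardness results for planar graph problems in P and an algorithm for sparsest cut, Proc. STOC, 2020. arXiv:2007.02377.

[2] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, On the approximability of robust network design, Theoretical Computer Science 860 (2021) 41–50. Numbering follows arXiv:2009.12291.

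[3] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, Approximability of robust network design: the directed case, Proc. STACS, 2022.

[4] A. Atamtürk, M. Zhang, Two-stage robust network flow and design under demand uncertainty, Operations Research 55 (2007) 662–673.

[5] T. Biedl, É. Colin de Verdière, F. Frati, A. Lubiw, G. Rote, Finding a shortest curve that separates few objects from many, Proc. SoCG, 2025. arXiv:2504.03558.

[6] C. Chekuri, Routing and network design with robustness to changing or uncertain traffic demands, SIGACT News 38 (3) (2007) 106–128.

[7] C. Chekuri, G. Oriolo, M.G. Scutellà, F.B. Shepherd, Hardness of robust network design, Networks 50 (2007) 50–54.

[8] H. de Fraysseix, J. Pach, R. Pollack, How to draw a planar graph on a grid, Combinatorica 10 (1990) 41–51.

[9] D. Gale, A theorem on flows in networks, Pacific Journal of Mathematics 7 (1957) 1073–1082.

[10] N. Goyal, N. Olver, F.B. Shepherd, Dynamic vs. oblivious routing in network design, Algorithmica 61 (2011) 161–173.

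[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] W. Gustin, Boxing inequalities, Journal of Mathematics and Mechanics 9 (1960) 229–239.

[13] M. Hajiaghayi, R. Kleinberg, H. Räcke, T. Leighton, Oblivious routing on node-capacitated and directed graphs, ACM Transactions on Algorithms 3 (4) (2007) 51.

[14] J. Håstad, Some optimal inapproximability results, Journal of the ACM 48 (2001) 798–859.

[15] J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak, Near-linear time approximations for cut problems via fair cuts, Proc. SODA, 2023.

[16] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[17] M. Minoux, Robust network optimization under polyhedral demand uncertainty is NP-hard, Discrete Applied Mathematics 158 (2010) 597–603.

[18] B. Mohar, A linear time algorithm for embedding graphs in an arbitrary surface, SIAM Journal on Discrete Mathematics 12 (1999) 6–26.

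[19] J.K. Park, C.A. Phillips, Finding minimum-quotient cuts in planar graphs, Proc. STOC, 1993.

[20] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. STOC, 2008.

[21] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.

[22] T. Saranurak, D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, Proc. SODA, 2019.

[23] J. Sherman, Nearly maximum flows in nearly linear time, Proc. FOCS, 2013.

[24] C. Thomassen, Embeddings of graphs with no short noncontractible cycles, Journal of Combinatorial Theory B 48 (1990) 155–177.

[25] H. Whitney, Non-separable and planar graphs, Transactions of the American Mathematical Society 34 (1932) 339–362.

[26] R. Zenklusen, Network flow interdiction on planar graphs, Discrete Applied Mathematics 158 (2010) 1441–1455. arXiv:0801.1737.
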